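# EXACT STOCHASTIC DOMINANCE EFFICIENCY TESTS UNDER DIVERSIFICATION AND DECREASING ABSOLUTE RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stochastic Dominance (SD) for investors whose first $k$ indices of absolute risk aversion are nonincreasing, in a panel of $m$ equally likely periods with a polytope of feasible portfolios. The case $k=1$ is decreasing absolute risk aversion (DARA), and $k=2$ is standard risk aversion. For every $k$, we characterize the unsorted return vectors that dominate a given portfolio and lie below an arbitrary bound. The description consists of linear constraints and at most $m^2$ copies of one convex set in $\mathbb R^{2k+4}$, and it gives an exact convex efficiency test. The DARA dominating set need not be semialgebraic, even with three periods. Nevertheless, for rational data, one second-order cone program of polynomial size tests DARA efficiency exactly. For fixed $k$ and rational data, a linear objective can be maximized over the dominating portfolios, with tolerance $\varepsilon$ in the returns and in the objective, in time polynomial in the input length and $\log(1/\varepsilon)$.

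**Key Words**

Stochastic Dominance, Decreasing Absolute Risk Aversion, Portfolio Efficiency, Conic Programming

**JEL Classification**: D81, G11, C61

## 1. Introduction

Since Pratt (1964), *decreasing absolute risk aversion* (DARA) has been a standard assumption about investors. Kimball (1993) added decreasing absolute prudence and called the combination *standard risk aversion*. Vickson (1975, 1977) gave necessary and sufficient conditions for the dominance criterion of the DARA class (DSD). His dynamic programs compare two given distributions.

Under diversification there are infinitely many distributions to compare. Kuosmanen (2001, 2004) dealt with this by describing the *dominating set* of the evaluated portfolio in the space of unsorted time series. Permutation matrices describe it for first order SD (FSD), and doubly stochastic matrices for second order SD (SSD). One mathematical program then tests efficiency.

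The 2001 paper also proposes a third order (TSD) dominating set and test, in its Theorems 4 and 7, and interprets them in terms of DARA. That interpretation fails in two ways. The TSD condition $u'''\ge0$ is necessary for DARA but not sufficient, so it misses improvements that all DARA investors accept. Moreover, the proposed polyhedron ranks $(2,2)$ above $(1,4)$, which nearly risk-neutral DARA investors reject. The 2004 article treats FSD and SSD.

Later work on the ordinary higher orders includes the TSD optimization method of Post and Kopa (2017), the exact efficiency conditions of Fang and Post (2017) for degrees two to five, and the test-point method of Lakshmanan, Pichler and Kopa (2025). For DARA, Lizyayev (2009) extends the efficiency criteria of Dybvig and Ross (1982). The closest work to ours is Post, Fang and Kopa (2015). Their linear DSD tests for polyhedral choice sets use piecewise exponential utility and a local linear approximation of the exponential function. A working paper of Kopa and Post uses quadratic programming to construct DSD-dominating portfolios. We know of no exact finite convex description of the DSD dominating set, and no polynomial bound for optimizing over it.

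This paper carries Kuosmanen's characterization and test over to DARA, standard risk aversion and their higher analogues. Theorem 1 describes the dominating sets exactly, below any given bound on returns. For each fixed class it uses $O(m^2)$ variables, the order needed by a doubly stochastic matrix. Theorem 2 shows that, for DARA, no linear, quadratic, semidefinite or 0-1 formulation can do this in general. Theorem 3 shows that DARA *efficiency* nevertheless has an exact conic test, which allows ties and returns a dominating portfolio. Theorem 4 shows that this efficiency problem is at least as hard as comparing a sum of square roots with an integer. Theorem 5 optimizes over each fixed class's dominating set, to tolerance $\varepsilon$, in polynomial time.

Section 2 fixes the notation. Section 3 derives the dominating sets, and Section 4 the tests and the algorithm. Section 5 gives a portfolio that is TSD efficient but DSD inefficient. Section 6 concludes.

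## 2. Preliminaries

The periods $t\in T=\{1,\dots,m\}$ are equally likely. Let $Y$ be the $m\times n$ matrix of security returns, $\Lambda$ a polytope of weights, and $X=\{Y\lambda:\lambda\in\Lambda\}$. The evaluated portfolio $y_0\in X$ takes the distinct values $x_1<\dots<x_N$. Put $T_j=\{t:y_{0t}=x_j\}$ and $h_j=x_{j+1}-x_j$.

Call a function on $\mathbb R$ *admissible* if it is positive, nonincreasing and log-convex.

**Definition 1:** For $k\ge1$, $U_k$ is the class of $u\in C^k(\mathbb R)$ for which $f_l=(-1)^{l-1}u^{(l)}$ is admissible for $l=1,\dots,k$.

For smooth $u$ with these derivative signs, this says that the indices $-u^{(l+1)}/u^{(l)}$, $l\le k$, are nonnegative and nonincreasing. Thus $U_1$ expresses DARA and $U_2$ standard risk aversion.

**Definition 2:** The *dominating set* of $y_0$ is
$$\Delta^k=\Big\{y\in\mathbb R^m:\ \sum_t u(y_t)\ge\sum_t u(y_{0t})\ \text{ for all }u\in U_k\Big\}.$$
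The portfolio $y_0$ is *$U_k$ efficient* if no $y\in\Delta^k\cap X$ makes the inequality strict for some $u\in U_k$. DSD efficiency is the case $k=1$.

The set $\Delta^k$ is closed and convex. If $\Delta^k\cap X$ contains some $y\ne y_0$, then $(y+y_0)/2$ is strictly better than $y_0$ for $u(s)=-e^{-s}$. Hence

$$y_0\text{ is }U_k\text{ efficient}\iff \Delta^k\cap X=\{y_0\}.\tag{1}$$

Admissible functions are convex, so the FSD, SSD and TSD dominating sets lie in $\Delta^1\subseteq\Delta^2\subseteq\cdots$. Our tests therefore detect every inefficiency that those criteria detect.

We use four standard facts.

**(P1)** By Hölder's inequality, sums and convergent integrals of admissible functions are admissible. The class $U_k$ is closed under sums, positive multiples, added constants and increasing affine changes of the argument.

**(P2)** For $u\in U_k$ and $l<k$ we have $f_l(s)=f_l(\infty)+\int_0^\infty f_{l+1}(s+r)\,dr$, with $f_l(\infty)=0$ if $l\ge2$. Consequently, a $C^k$ function lies in $U_k$ if its $f_k$ is admissible and it agrees with a member of $U_k$ on a right half-line. Also, every admissible function that decays exponentially is the $f_k$ of some $u\in U_k$ with $u'(\infty)=0$.

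**(P3)** If $y\in\Delta^k$, then $\min_t y_t\ge x_1$ and $\sum_t y_t\ge\sum_t y_{0t}$. To see this, take $u(s)=-e^{-rs}$ and let $r\to\infty$ or $r\to0$.

**(P4)** The *chord* of a log-convex $f$ over an interval is the function $Ae^{-rs}$ that agrees with $f$ at the endpoints. It is at least $f$ inside the interval and at most $f$ outside.

For $s_1<\dots<s_M$, let $C(s_1,\dots,s_M)$ be the set of vectors $v$ with
$$v_1\ge\dots\ge v_M>0,\qquad v_j\le v_{j-1}^{\theta_j}v_{j+1}^{1-\theta_j}\quad(1<j<M),\qquad \theta_j=\frac{s_{j+1}-s_j}{s_{j+1}-s_{j-1}}.\tag{2}$$
This is a convex cone with nonempty interior. Its members are exactly the vectors of values of admissible functions at these points, as one sees by interpolating and extrapolating $\log v$ linearly.

## 3. Dominating Sets

### *3.1 The least utility function*

The SSD dominating set is simple because, among concave functions with given values at $x_1,\dots,x_N$, the piecewise linear one is smallest at all intermediate points simultaneously. We need a counterpart for $U_k$.

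A *jet* of $u\in U_k$ at $x$ is a vector $(u(x),u'(x),\dots,u^{(k+1)}(x))$. Here $u^{(k+1)}(x)$ denotes any chosen number between the two one-sided derivatives of $u^{(k)}$. These exist because $f_k$ is convex. Two members of $U_k$ with a common jet at $x$ can be spliced there: the spliced $\log f_k$ remains convex, so the result lies in $U_k$ by (P2).

**Lemma 1:** Let $a<b$, and fix jets at $a$ and $b$ of some member of $U_k$. Among all members of $U_k$ with these jets there is one, $u^*$, that is smallest at every point of $[a,b]$.

The proof counts sign changes, as in the Markov–Krein theory (Karlin and Studden, 1966). Eskenazis, Nayar and Tkocz (2018) prove a related extremal result for log-concave densities. The use of piecewise exponential functions for DARA goes back to Vickson.

**Proof:** The jets prescribe the values of $\log f_k$ at $a$ and $b$, together with subgradients $\rho_a\le\rho_b\le0$. Let $F$ be the set of positive functions $f$ on $[a,b]$ such that $\log f$ is convex, has these end values, and has all its slopes in $[\rho_a,\rho_b]$. The slope conditions are linear bounds on $f'(a+)$ and $f'(b-)$, so $F$ is convex. It is compact in the uniform norm by the Arzelà–Ascoli theorem.

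Put $\mu_l(f)=\int_a^b(s-a)^lf(s)\,ds$. By integration by parts, the jets determine $\mu_0(f_k),\dots,\mu_{k-1}(f_k)$. Among the members of $F$ with these $k$ moments, choose $f^*$ to maximize $\mu_k$. Integrate $(-1)^{k-1}f^*$ a total of $k$ times, starting from the jet at $a$. The moment conditions ensure that the result matches the jet at $b$. Continue it outside $[a,b]$ by the original utility. By (P2), this gives $u^*\in U_k$ with the prescribed jets.

We first find the shape of $f^*$. The point $(\mu_0,\dots,\mu_k)(f^*)$ is not interior to the convex set $(\mu_0,\dots,\mu_k)(F)$. Hence there is a nonzero polynomial $P$ of degree at most $k$ such that $f^*$ minimizes $\int_a^b Pf$ over $F$.

Let $I_1,\dots,I_q$ be the maximal nondegenerate subintervals of $[a,b]$ on which $P\le0$. Their endpoints in $(a,b)$ are distinct zeros of $P$, so there are at most $k$ of them. Let $\varphi_i$ be the chord of $f^*$ over $I_i$. Let $\hat f$ be the maximum of the $\varphi_i$ and the two tangents $f^*(a)e^{\rho_a(s-a)}$ and $f^*(b)e^{\rho_b(s-b)}$. By (P4), $\hat f\in F$, with $\hat f\ge f^*$ on the $I_i$ and $\hat f\le f^*$ elsewhere. Thus $P(\hat f-f^*)\le0$ everywhere, and minimality forces $\hat f=f^*$.

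Now let $u\in U_k$ have the prescribed jets, and let $f\in F$ be its $f_k$. Since $f$ lies above both tangents,
$$\{f<f^*\}=\bigcup_i\{f<\varphi_i\}.$$
Each set on the right is an interval or empty, because $\log f-\log\varphi_i$ is convex. If $a\in I_i$, this convex function vanishes at $a$, so the interval, if nonempty, has $a$ as an endpoint. The same holds for $b$. These intervals therefore have at most $k$ endpoints in $(a,b)$, and $f-f^*$ changes sign at most $k$ times.

The difference $E=u-u^*$ and its first $k-1$ derivatives vanish at $a$ and $b$. If $E$ took both signs, repeated use of the mean value theorem would give at least $k+1$ sign changes of $E^{(k)}=(-1)^{k-1}(f-f^*)$. So $E$ has one sign. Finally, integration by parts gives
$$\int_a^bE=\frac{\mu_k(f^*)-\mu_k(f)}{k!}\ge0,$$
and hence $E\ge0$. *Q.E.D.*

### *3.2 A finite convex description*

**Definition 3:** $K_k$ is the set of $(z,w,p,q)\in[0,1]\times\mathbb R\times\mathbb R^{k+1}\times\mathbb R^{k+1}$ such that
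$$u(z)-u(0)\ \ge\ w\,[u(1)-u(0)]+\sum_{l=1}^{k+1}\big[p_l\,u^{(l)}(0)-q_l\,u^{(l)}(1)\big]$$
for all $u\in U_k$ and all choices of their jets at 0 and 1.

Since each $u$ is concave, $K_k$ is a closed convex subset of $\mathbb R^{2k+4}$. It depends neither on $m$ nor on the data. By the proof of Lemma 1, it suffices to impose the inequality when $f_k$ is, on $[0,1]$, a maximum of at most $k+3$ exponentials.

Fix any $b>x_N$. In this subsection, put $x_{N+1}=b$, $h_N=b-x_N$ and $n_j=|\{t:y_{0t}>x_j\}|$. Consider the following system, in which $t\in T$ and $1\le j\le N$ unless stated otherwise:

$$
\begin{aligned}
&(z_{tj},w_{tj},p_{tj},q_{tj})\in K_k, &&\text{(3a)}\\
&y_t\ge x_1+\sum_j h_jz_{tj}, &&\text{(3b)}\\
&\sum_t w_{tj}=n_j, &&\text{(3c)}\\
&h_j^{\,l}\sum_t p_{tjl}=h_{j-1}^{\,l}\sum_t q_{t,j-1,l}\qquad(1\le j\le N+1,\ 1\le l\le k+1). &&\text{(3d)}
\end{aligned}
$$

In (3d), the right side is zero for $j=1$ and the left side is zero for $j=N+1$.

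**Theorem 1:** Let $k\ge1$. If (3) has a solution, then $y\in\Delta^k$. Conversely, (3) has a solution for every $y\in\Delta^k$ with $\max_t y_t\le b$.

**Proof:** Suppose (3) holds. Take $u\in U_k$, with jets $\sigma=(\sigma_1,\dots,\sigma_{N+1})$ at the points $x_j$. Define the linear forms
$$\ell_{tj}(\sigma)=w_{tj}[u(x_{j+1})-u(x_j)]+\sum_{l=1}^{k+1}h_j^{\,l}\big[p_{tjl}u^{(l)}(x_j)-q_{tjl}u^{(l)}(x_{j+1})\big],\tag{4}$$
$$\ell(\sigma)=\sum_jn_j[u(x_{j+1})-u(x_j)]=\sum_t[u(y_{0t})-u(x_1)].$$
Conditions (3c) and (3d) say exactly that $\sum_{t,j}\ell_{tj}=\ell$. By the affine invariance in (P1), condition (3a) says exactly that, for all $u\in U_k$ and all their jets,
$$u(x_j+h_jz_{tj})-u(x_j)\ge\ell_{tj}(\sigma).\tag{5}$$
Since $u$ is increasing and concave, and $x_1+\sum_{i<j}h_iz_{ti}\le x_j$, condition (3b) gives
$$u(y_t)-u(x_1)\ge\sum_j[u(x_j+h_jz_{tj})-u(x_j)].\tag{6}$$
Summing (6) over $t$ and using (5) shows that $y\in\Delta^k$.

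Conversely, let $y\in\Delta^k$ with $\max_t y_t\le b$. By (P3), every $y_t$ lies in $[x_1,b]$. Let $z_{tj}$ be $(y_t-x_j)/h_j$ truncated to $[0,1]$. Then (3b) and (6) hold with equality.

For $\sigma\in\mathbb R^{(N+1)(k+2)}$, let $\psi_{tj}(\sigma)$ be the least value of the left side of (5) over all $u\in U_k$ with jets $\sigma_j,\sigma_{j+1}$ at $x_j,x_{j+1}$. Put $\psi_{tj}(\sigma)=+\infty$ if there is no such $u$. These functions are nonnegative. By (P1), they are convex and positively homogeneous.

Suppose all $\psi_{tj}(\sigma)$ are finite. By Lemma 1, for each $j$ a single utility attains $\psi_{tj}(\sigma)$ for all $t$. Splicing these utilities gives $u\in U_k$ with jets $\sigma$, and
$$\sum_{t,j}\psi_{tj}(\sigma)=\sum_t[u(y_t)-u(x_1)]\ge\ell(\sigma).$$
Thus $\sum\psi_{tj}\ge\ell$ everywhere. In terms of convex conjugates, $(\sum\psi_{tj})^*(\ell)\le0$.

Let $S$ be the convex set of all jet vectors $\sigma$ of members of $U_k$. The domain of $\psi_{tj}$ is the cylinder over the projection of $S$ onto $(\sigma_j,\sigma_{j+1})$. Linear maps carry relative interiors onto relative interiors. Hence any relative interior point of $S$ is relatively interior to all these domains.

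When proper convex functions have domains with a common relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). So $\ell=\sum\ell_{tj}$ for some linear forms with $\psi_{tj}^*(\ell_{tj})<\infty$. Positive homogeneity then gives $\ell_{tj}\le\psi_{tj}$.

The function $\psi_{tj}$ depends only on $\sigma_j$ and $\sigma_{j+1}$, and it does not change when one constant is added to both utility levels. Its linear minorant $\ell_{tj}$ has the same invariances, so it has the form (4) for some $w_{tj},p_{tj},q_{tj}$. Now $\ell_{tj}\le\psi_{tj}$ gives (3a), and $\sum\ell_{tj}=\ell$ gives (3c) and (3d). *Q.E.D.*

**Corollary:** For every $k\ge1$ and any $b>x_N$, the portfolio $y_0$ is $U_k$ efficient if and only if it solves the convex program
$$\min\Big\{\sum_te^{-y_t}:\ y\in X\text{ and (3) holds}\Big\}.$$

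**Proof:** The vector $y_0$ is feasible, and every feasible $y$ lies in $\Delta^k\cap X$. If that set contains some $y\ne y_0$, then the points of the open segment from $y_0$ to $y$ that are close to $y_0$ are feasible. By strict convexity, they have a smaller objective value. Now apply (1). *Q.E.D.*

Theorem 1 has the same structure as Kuosmanen's SSD theorem. If Definition 3 is applied to all increasing concave functions, with $p=q=0$, it reduces to $w\le z$. A doubly stochastic matrix then supplies a solution in which $z_{tj}$ is the weight that period $t$ puts on benchmark returns above $x_j$. The variables $p$ and $q$ let periods also exchange terms in the derivatives of utility, and (3d) requires these exchanges to balance.

### *3.3 Polynomial constraints do not suffice*

**Theorem 2:** For $y_0=(0,1,2)$, the set $\Delta^1$ is not semialgebraic, and neither is its part with $\max_t y_t\le3$. Hence neither set has a finite description by linear, polynomial or semidefinite constraints, even with auxiliary real and 0-1 variables.

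**Proof:** Let $\delta>0$ be small, and let $0\le\varepsilon\le1/2$. Apply (P4) to the chord of marginal utility over $[1-\delta,1]$. It shows that $(\varepsilon,1-\delta,3)\in\Delta^1$ if and only if
$$\int_0^\varepsilon e^{-rs}ds+\int_2^3e^{-rs}ds\ \ge\ \int_{1-\delta}^1e^{-rs}ds\qquad\text{for all }r\ge0.\tag{7}$$
Let $\varepsilon(\delta)$ be the least such $\varepsilon$, and put $L=\log(1/\delta)$.

Inequality (7) implies $\varepsilon\ge\delta e^{-r}-e^{-2r}/r$. Choose $r$ with $e^{-r}=\delta L/4$. Then $r\ge L/2$, so $\varepsilon\ge\delta^2L/8$.

Next take $\varepsilon=\delta^2(1+2L)$. For (7), it suffices that
$$\varepsilon e^{-r\varepsilon}+\frac{e^{-2r}}{1+r}\ge\delta e^{-r(1-\delta)}.$$
If $r\le2L$, the arithmetic-geometric mean inequality bounds the left side below by $2\delta e^{-r(1+\varepsilon/2)}$. This is enough, because $2L(\delta+\varepsilon/2)\le\log2$ for small $\delta$. If $r>2L$, the first term alone is enough, because $\varepsilon e^{r(1-\delta-\varepsilon)}\ge\delta^2e^{r/2}\ge\delta$. Therefore
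$$\delta^2L/8\le\varepsilon(\delta)\le\delta^2(1+2L).$$

A positive semialgebraic function is asymptotic to a constant times a rational power of $\delta$ as $\delta\downarrow0$. So $\varepsilon(\delta)$ is not semialgebraic. All the assertions now follow from the Tarski–Seidenberg theorem. *Q.E.D.*

## 4. Efficiency Tests

### *4.1 An exact conic test for DARA*

By (1) and convexity, efficiency depends only on the directions in which one can leave $y_0$ within the dominating set. For DARA these directions are simpler than the set itself. We describe them through vectors of marginal utilities, as Dybvig and Ross (1982) and Post (2003) do for SSD.

Write $C=C(x_1,\dots,x_N)$ and set $v_{N+1}=0$. For $d\in\mathbb R^m$, put $D_j=\sum_{t\in T_j}d_t$.

**Lemma 2:** Let $d\neq0$, and let $\kappa$ be the first index such that $d$ does not vanish on $T_\kappa$. Then $y_0+\varepsilon d\in\Delta^1$ for some $\varepsilon>0$ if and only if $d\ge0$ on $T_\kappa$ and, for some $c>0$,
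$$D\cdot v\ge c\,(v_\kappa-v_{\kappa+1})\qquad\text{for all }v\in C.\tag{8}$$
In that case every $0<\varepsilon\le ch_\kappa/(2\|d\|_1^2)$ works if $\kappa<N$, and every $\varepsilon>0$ works if $\kappa=N$.

**Proof:** For necessity, rescale so that $y_0+d\in\Delta^1$. The periods in $T_1,\dots,T_{\kappa-1}$ cancel from the utility comparison. Taking $u(s)=-e^{-rs}$ with $r\to\infty$ then gives $d\ge0$ on $T_\kappa$. If $\kappa=N$, take $c=D_N$.

Otherwise, choose $t'\in T_\kappa$ with $d_{t'}>0$, and put $\delta=\min(d_{t'},h_\kappa)$. Given $v\in C$, take $u\in U_1$ with $u'(x_j)=v_j$. Concavity of $u$ and convexity of $u'$ give
$$0\le\sum_t[u(y_{0t}+d_t)-u(y_{0t})]\le D\cdot v-\int_0^\delta[v_\kappa-u'(x_\kappa+s)]\,ds\le D\cdot v-\frac{\delta^2}{2h_\kappa}(v_\kappa-v_{\kappa+1}).$$
This proves (8).

For sufficiency, the case $\kappa=N$ is immediate, since then $d\ge0$. Let $\kappa<N$. Taking $v_j=e^{-r(x_j-x_\kappa)}$ in (8) and letting $r\to\infty$ gives $c\le D_\kappa\le\|d\|_1$. For $\varepsilon$ as stated, the number $\eta=\varepsilon\|d\|_1$ is therefore at most $h_\kappa/2$.

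Take $u\in U_1$ and put $v_j=u'(x_j+\eta)$, so that $v\in C$. A period $t\in T_j$ with $d_t\ge0$ gains at least $\varepsilon d_tv_j$. A period $t\in T_j$ with $d_t<0$ has $j>\kappa$ and loses at most $\varepsilon|d_t|u'(x_j-\eta)$. Both endpoints of $[x_j-\eta,x_j+\eta]$ are at least the corresponding endpoints of $[x_\kappa+\eta,x_{\kappa+1}+\eta]$. Convexity of $u'$ thus gives
$$u'(x_j-\eta)\le v_j+2\eta\,(v_\kappa-v_{\kappa+1})/h_\kappa .$$
By (8), the total gain is at least $\varepsilon\,(c-2\eta\|d\|_1/h_\kappa)(v_\kappa-v_{\kappa+1})\ge0$. *Q.E.D.*

Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$, put $e_{N+1}=0$, and take $\theta_j$ from (2) for the points $x_j$. Our test statistic is $\Theta=\sup\sum_{j=1}^Nc_j$, subject to

$$
\begin{aligned}
&\lambda\in\Lambda,\qquad d=Y\lambda-y_0,\qquad c,\alpha,\beta,\gamma\ge0, &&\text{(9a)}\\
&D=\sum_{j=1}^Nc_j(e_j-e_{j+1})+\sum_{j=2}^{N-1}\big[\theta_j\alpha_je_{j-1}-\gamma_je_j+(1-\theta_j)\beta_je_{j+1}\big], &&\text{(9b)}\\
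&\gamma_j\le\alpha_j^{\theta_j}\beta_j^{1-\theta_j}\qquad(1<j<N), &&\text{(9c)}\\
&d_t^2\le\sum_{i\le j}c_i,\qquad \min(d_t,0)^2\le\sum_{i<j}c_i\qquad(t\in T_j,\ 1\le j\le N). &&\text{(9d)}
\end{aligned}
$$

Apart from $\lambda\in\Lambda$, this convex program has $O(m)$ variables and constraints.

**Theorem 3:** The portfolio $y_0$ is DSD efficient if and only if $\Theta=0$. Every feasible solution with $c\ne0$ yields a portfolio $y_0+\varepsilon d\in\Delta^1\cap X$ different from $y_0$, where $\varepsilon\le1$ is given by Lemma 2. For rational data, (9) can be written as a second-order cone program of polynomial size.

**Proof:** By the weighted arithmetic-geometric mean inequality, (9b) and (9c) imply
$$D\cdot v\ge\sum_jc_j(v_j-v_{j+1})\qquad\text{for all }v\in C.$$
Suppose $c\ne0$, and let $\kappa$ be the first index with $c_\kappa>0$. By (9d), $d$ vanishes on $T_1,\dots,T_{\kappa-1}$ and is nonnegative on $T_\kappa$. Inequality (8) holds with constant $c_\kappa$. As before, it implies $D_\kappa\ge c_\kappa>0$. Hence Lemma 2 applies, and $y_0$ is inefficient.

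Conversely, suppose $y_0+d\in\Delta^1\cap X$ with $d\neq0$. Lemma 2 gives $\kappa$ and $c'>0$ such that $D-c'(e_\kappa-e_{\kappa+1})$ lies in the dual cone of $C$. The closure of $C$ is the intersection of the half-spaces $\{v_j\ge v_{j+1}\}$, $j\le N$, and the cones
$$\{v:\ v_{j-1},v_{j+1}\ge0,\ v_j\le v_{j-1}^{\theta_j}v_{j+1}^{1-\theta_j}\},\qquad 1<j<N.$$
These cones have a common interior point, so the dual of their intersection is the sum of their duals (Rockafellar, 1970, Corollary 16.4.2). The duals consist of the corresponding terms of (9b), with nonnegative coefficients subject to (9c).

We thus obtain a solution of (9a)–(9c) with $c_\kappa>0$. Multiply $(d,c,\alpha,\beta,\gamma)$ by a small positive factor. This preserves (9a)–(9c) for a suitable $\lambda$, since $X$ is convex. It also secures (9d), because each nonzero left side shrinks quadratically while its right side is positive and shrinks linearly. Hence $\Theta>0$.

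The last assertion uses a standard construction (see Alizadeh and Goldfarb, 2003). Write $\theta_j=\mu/\nu$ with integers $\mu,\nu$, and put $l=\lceil\log_2\nu\rceil$. Then (9c) says that $\gamma_j$ is at most the geometric mean of $\mu$ copies of $\alpha_j$, $\nu-\mu$ copies of $\beta_j$, and $2^l-\nu$ copies of $\gamma_j$. Place these, in this order, at the leaves of a binary tree of two-term geometric means. At most two nodes on each level have leaves of more than one kind below them. So $2l$ rotated second-order cones suffice. *Q.E.D.*

The next result shows that the curved constraints reflect a real feature of the problem. Call the following *Problem Q*: given rational linear inequalities in $\xi,\eta\in[1,4]^L$, decide whether they have a solution with $\xi_i^2\le\eta_i$ for all $i$. It includes deciding whether $\sum_i\sqrt{A_i}\ge B$ for positive integers $A_i$ and $B$, since each $A_i$ can be scaled into $[1,4]$ by a power of four.

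**Theorem 4:** Problem Q reduces in polynomial time to testing DSD efficiency, even with $y_0=(1,\dots,m)$ and no short sales.

**Proof:** Let $m=3L$ and $g_1=m$. For $1<j<m$, put $g_j=g_{j-1}$ if $j\equiv2\pmod 3$, and $g_j=g_{j-1}-1$ otherwise. Put $a_1=1$ and $a_{j+1}=16^{-g_j}a_j$. Associate with $(\xi,\eta)$ the vector $v$ given by
$$v_{3i-2}=a_{3i-2},\qquad v_{3i-1}=a_{3i-1}\xi_i,\qquad v_{3i}=a_{3i}\eta_i .$$
This vector is strictly decreasing. The ratio $a_{j-1}a_{j+1}/a_j^2$ equals 1 if $j\equiv2\pmod3$, and 16 otherwise. Since all $v_j/a_j$ lie in $[1,4]$, we have $v\in C$ if and only if $\xi_i^2\le\eta_i$ for all $i$.

Let $V$ be the cone generated by the vectors $v$ whose $(\xi,\eta)$ satisfy the linear inequalities, with $V=\{0\}$ if there are none. Homogenizing with $v_1$ writes it as $V=\{v:d^i\cdot v\le0\text{ for all }i\}$. Take as securities $y_0$ and the vectors $y_0+d^i$.

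If Q has a solution, its vector $v$ interpolates to the marginal utility of a strictly concave $u\in U_1$. Every other portfolio $y$ has $v\cdot(y-y_0)\le0$, so it is strictly worse for $u$. Thus $y_0$ is efficient.

If Q has no solution, then $V$ misses the compact convex set $\{v\in\operatorname{cl}C:v_1=1\}$. Separation gives $d$ with $d\cdot v\le0$ on $V$ and $d\cdot v\ge v_1$ on $\operatorname{cl}C$. By Farkas' lemma, $d$ is a nonnegative combination of the $d^i$, so $y_0+\varepsilon d\in X$ for small $\varepsilon>0$. Since $e_1\in\operatorname{cl}C$, we have $d_1\ge1$. Lemma 2 with $\kappa=c=1$ shows that $y_0$ is inefficient. *Q.E.D.*

An exact DSD test by a rational linear program constructed in polynomial time would therefore solve the sum-of-square-roots problem in polynomial time. We know of no such algorithm.

### *4.2 Building dominating portfolios*

We return to general $k$. Write $\mathbf 1$ for the vector of ones.

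**Theorem 5:** Fix $k\ge1$. Given rational $Y$, $\Lambda$, $y_0\in X$, an objective vector $a$ and $\varepsilon\in(0,1]$, one can compute $\lambda\in\Lambda$ such that
$$Y\lambda+\varepsilon\mathbf 1\in\Delta^k,\qquad a\cdot\lambda\ge\max\{a\cdot\lambda':\lambda'\in\Lambda,\ Y\lambda'\in\Delta^k\}-\varepsilon .$$
The number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$.

The first tolerance is measured in returns. No investor in $U_k$, however risk averse, loses more than $\varepsilon$ in certainty equivalent.

We use two results of Grötschel, Lovász and Schrijver (1988).

* Suppose a convex body has known inner and outer balls and a membership test that may err only within a prescribed distance of the boundary. Then a linear function can be minimized over it, to any prescribed accuracy, in oracle-polynomial time (their Section 4.3).
* Suppose a polyhedron is defined by inequalities of known bounded encoding length and has an exact separation oracle. Then one can find a point in it, or show that it is empty, in oracle-polynomial time (their Section 6.4).

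Below, "poly" denotes a polynomial in the length of the current input.

**Lemma 3:** Fix $k$. Let $y_0$, $y$ and $\varepsilon\in(0,1]$ be rational, and let $y$ satisfy the two inequalities of (P3). In polynomial time, one can either confirm that $y+\varepsilon\mathbf 1\in\Delta^k$, or compute to any prescribed number of digits a probability vector $\pi$ such that
$$\pi\cdot\tilde y\ge\pi\cdot y+\varepsilon/2\qquad\text{for all }\tilde y\in\Delta^k.$$

**Proof:** *Step 1: a violation has a definite size.* Define
$$G_y(s)=\frac1{(k-1)!}\sum_t\big[(s-y_{0t})_+^{k-1}-(s-y_t)_+^{k-1}\big],$$
where $r_+^0$ is the indicator of $r>0$. By (P2), for every vector $y$ and every $u\in U_k$,
$$\sum_t[u(y_t)-u(y_{0t})]=\int G_yf_k+c_u\sum_t(y_t-y_{0t}),\tag{10}$$
where $c_u=u'(\infty)\ge0$ if $k\ge2$, and $c_u=0$ if $k=1$.

Obtain $y'$ from $y+\varepsilon\mathbf 1$ by lowering one smallest entry by $\varepsilon/2$. Put $G=G_{y'}$, $\tau=\min_ty_t+\varepsilon$ and $\delta=(\varepsilon/2)^k/k!$. Only one entry of $y'$ is below $\tau$, and it is at least $x_1+\varepsilon/2$. Hence $G$ vanishes to the left of $x_1$, is nonnegative to the left of $\tau$, and has integral at least $\delta$ over $[x_1,x_1+\varepsilon/2]$.

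The function $G_{y+\varepsilon\mathbf 1}-G$ is nonnegative and has integral $\delta$ over $[\tau-\varepsilon/2,\tau]$. So, by (10), if $y+\varepsilon\mathbf 1\notin\Delta^k$, some admissible $f$ satisfies $\int Gf\le-\delta f(\tau)$.

To the right of all the returns, $G$ is zero if $k=1$. If $k\ge2$, it is a polynomial with positive leading coefficient $\sum_t(y'_t-y_{0t})/(k-2)!$. Thus $\{G<0\}$ is a bounded union of $O(km)$ intervals. By root isolation, find disjoint rational intervals $[s_1,s_2],\dots,[s_{2L-1},s_{2L}]$ inside this set, listed from left to right, that carry all but $\delta/2$ of the integral of the negative part of $G$.

Let $\hat G$ equal $G$ on these intervals and $\max(G,0)$ elsewhere. If $y+\varepsilon\mathbf 1\notin\Delta^k$, then $\int\hat Gf\le-\delta f(\tau)/2$. So we may confirm dominance if $L=0$. Otherwise $s_1\ge\tau$, and a violation implies
$$\int\hat Gf\le-\delta f(s_1)/2.\tag{11}$$

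*Step 2: a finite convex problem.* For $v\in C'=C(s_1,\dots,s_{2L})$, let $\varphi_i^v$ be the exponential with values $v_{2i-1},v_{2i}$ at $s_{2i-1},s_{2i}$. Put
$$f_v=\max_i\varphi_i^v,\qquad\Psi(v)=\int\hat Gf_v\in(-\infty,+\infty].$$
Let $f$ be any admissible function with values $v$. By (P4), $f_v=\varphi_i^v\ge f$ on the $i$th interval, and $f_v\le f$ outside the intervals. Hence $\Psi(v)\le\int\hat Gf$.

We have $\varphi_i^v(s)=v_{2i-1}^{1-\omega}v_{2i}^{\omega}$, where $\omega=(s-s_{2i-1})/(s_{2i}-s_{2i-1})$. This is concave in $v$ for $s$ in the $i$th interval, and convex in $v$ for other $s$. In view of the signs of $\hat G$, the function $\Psi$ is convex.

Let $\Psi^*=\inf\{\Psi(v):v\in C',\ v_1=1\}$. By (11), a violation implies $\Psi^*\le-\delta/2$.

*Step 3: solving the problem.* Fix $v_1=1$. Let $\Gamma\le2^{\rm poly}$ bound the integral of the negative part of $G$. Then $\Psi(v)\ge\delta f_v(x_1+\varepsilon/2)-\Gamma$. To the left of $s_1$, the function $f_v$ is the single exponential $\varphi_1^v$, and $s_1-x_1\ge\varepsilon$. It follows that
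$$f_v(x_1)\le f_v(x_1+\varepsilon/2)^2\le\big((\Psi(v)+\Gamma)/\delta\big)^2.\tag{12}$$

The point $\bar v_j=(1+s_1-x_1)/(1+s_j-x_1)$ satisfies the inequalities (2) with slack at least $2^{-\rm poly}$, and $f_{\bar v}(x_1)\le1+s_1-x_1$. So there are computable $\rho\in[2^{-\rm poly},1]$ and $H\le2^{\rm poly}$ such that $v\in C'$ and $\Psi(v)\le H-2$ whenever $v$ is within $\rho$ of $\bar v$. The convex set
$$B=\{(v_2,\dots,v_{2L},\psi):\ v\in C',\ \Psi(v)\le\psi\le H\}$$
lies in $[0,1]^{2L-1}\times[-\Gamma,H]$ and contains the ball of radius $\rho$ about $(\bar v,H-1)$.

To test membership with tolerance of order $\eta$, first check numerically that (2) holds with slack at least $\eta$. If it does, the decay rates of the $\varphi_i^v$ and their differences are at least $\eta2^{-\rm poly}$. Next approximate $\log f_v(x_1)$. Either (12) shows that $\Psi(v)>H$, or $f_v\le2^{\rm poly}$ on $[x_1,\infty)$. In the latter case, $\Psi(v)$ is a sum of polynomially many integrals of a polynomial times an exponential, and we compute it within $\eta$ in polynomial time.

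Accept the point if all the defining inequalities are confirmed. A rejected point is outside $B$, or leaves $B$ when one coordinate moves by $O(\eta)$. This is a membership test of the required kind.

Minimize $\psi$ over the closure of $B$ by the first cited result, and move the answer slightly towards the centre of the inner ball. This gives a rational $(v,\psi)\in B$, at distance at least $2^{-\rm poly}$ from the boundary, with $\psi\le\Psi^*+\delta/4$.

*Step 4: the answer.* If $\psi\ge0$, then $\Psi^*>-\delta/2$, and we confirm dominance. Otherwise $\int Gf_v\le\Psi(v)<0$. Since $f_v$ decays exponentially, it is the $f_k$ of some $u\in U_k$ with $c_u=0$. By (10), this investor strictly prefers $y_0$ to $y'$, and hence strictly prefers every $\tilde y\in\Delta^k$ to $y'$.

Let $\pi_t$ be proportional to $u'(y_t')$. Concavity gives $\pi\cdot\tilde y>\pi\cdot y'\ge\pi\cdot y+\varepsilon/2$. The numbers $u'(y'_t)$ can be computed as in Step 3. Their sum is at least $(\varepsilon/2)^{k-1}/(k-1)!$, because $f_v\ge1$ on $[\tau-\varepsilon/2,\tau]$. So $\pi$ can be computed to the required precision. *Q.E.D.*

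**Proof of Theorem 5:** Let $R\ge1$ be a rational bound for $\|y\|_\infty$ on $X$. Suppose Lemma 3 returns $\pi$ at a point $y\in X$. Round $\pi$ to a vector $\hat\pi$ on a fixed grid, with error at most $\varepsilon/(16mR)$ in each entry. Let $\beta$ be the multiple of $\varepsilon/4$ in $(\hat\pi\cdot y,\ \hat\pi\cdot y+\varepsilon/4]$. The cut $\hat\pi\cdot\tilde y\ge\beta$ is valid on $\Delta^k\cap X$ and is violated by $y$. All such cuts belong to a finite family whose encoding length is polynomial in the original input.

For a target $\gamma$, let $P_\gamma$ be the polytope of those $\lambda\in\Lambda$ with $a\cdot\lambda\ge\gamma$ whose returns satisfy (P3) and all valid cuts of this family. Run the second cited algorithm on $P_\gamma$. At each query, check the explicit constraints and then apply Lemma 3. Stop if the lemma confirms dominance.

Until then, the answers are those of an exact separation oracle for $P_\gamma$. If the algorithm outputs a point of $P_\gamma$, the lemma must confirm it, since no valid cut excludes it. So we either find $\lambda\in\Lambda$ with $a\cdot\lambda\ge\gamma$ and $Y\lambda+\varepsilon\mathbf 1\in\Delta^k$, or learn that the true maximum is below $\gamma$. Bisection on $\gamma$, starting from the portfolio $y_0$, completes the proof. *Q.E.D.*

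Suppose a portfolio $\bar y$ is known with $\bar y-\zeta\mathbf 1\in\Delta^k$ for some $\zeta>0$. Mixing the output with $\bar y$, with weight $\varepsilon/(\zeta+\varepsilon)$ on $\bar y$, then gives exact dominance.

## 5. Illustrative Example

Let $y_0=(0,30,60)$. Suppose it can be mixed, without short sales, with one security $y_A=(30,-60,150)$. By (P3), $y_A$ itself does not dominate $y_0$.

No mixture dominates $y_0$ by TSD. The semivariance sum $\sum_t(60-y_t)_+^2$ is convex in the weight on $y_A$, and its derivative at weight zero is $1800>0$. Every other portfolio thus has a larger semivariance, and $y_0$ is FSD, SSD and TSD efficient.

Program (9) has $\theta_2=1/2$ and the feasible solution
$$d=\tfrac1{36}(1,-3,3),\qquad c=\tfrac1{36}\big(\tfrac14,0,0\big),\qquad(\alpha_2,\beta_2,\gamma_2)=\tfrac1{36}\big(\tfrac32,6,\tfrac{11}4\big).$$
Hence $\Theta>0$, and $y_0$ is DSD inefficient.

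We can confirm this directly. A weight of $1/30$ on $y_A$ gives $y=(1,27,63)$. By (P4), it suffices to consider the marginal utilities $e^{-rs}$, $r\ge0$. Put $q=e^{-26r}$. Bernoulli's inequality gives $1-e^{-33r}\le\frac{33}{26}(1-q)$, and so
$$\int_{27}^{30}e^{-rs}ds-\int_{60}^{63}e^{-rs}ds\le3e^{-27r}(1-e^{-33r})\le\frac{99}{26}e^{-r}q(1-q)\le\frac{99}{104}e^{-r}<\int_0^1e^{-rs}ds .$$
Every DARA investor therefore strictly prefers $y$ to $y_0$. The ranked inequalities behind Theorem 4 of Kuosmanen (2001) also miss this improvement, since $2\cdot1+27<2\cdot0+30$.

## 6. Concluding remarks

The dominating-set approach extends to DARA, standard risk aversion and all the classes $U_k$. The reason is that finitely many derivatives at the benchmark returns determine a least utility function between them. This gives an exact convex efficiency test for every $k$, and portfolios can be built in polynomial time, to a prescribed tolerance, for each fixed $k$. For DARA, efficiency has an exact second-order cone test, although the dominating set need not be semialgebraic.

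Some questions remain. The set $K_k$ has fixed dimension, but we have given no closed form or explicit barrier for it, and Theorem 5 relies on the ellipsoid method. We do not know whether a second-order cone efficiency test exists for $k\ge2$. We do not claim that efficiency can be decided exactly in polynomial time, and Theorem 4 shows what that would entail. All our results concern the sample distribution, so statistical inference remains to be developed.

## References

Alizadeh, F., and D. Goldfarb (2003): Second-Order Cone Programming, *Mathematical Programming* 95, 3-51

Dybvig, P.H., and S.A. Ross (1982): Portfolio Efficient Sets, *Econometrica* 50, 1525-1546

Eskenazis, A., P. Nayar, and T. Tkocz (2018): Sharp Comparison of Moments and the Log-Concave Moment Problem, arXiv:1801.07597

Fang, Y., and T. Post (2017): Higher-Degree Stochastic Dominance Optimality and Efficiency, *European Journal of Operational Research* 261, 984-993

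Grötschel, M., L. Lovász, and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin

Karlin, S., and W.J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York

Kimball, M.S. (1993): Standard Risk Aversion, *Econometrica* 61, 589-611

Kopa, M., and T. Post: Portfolio Optimization with DARA Stochastic Dominance Constraints, working paper

Kuosmanen, T. (2001): Stochastic Dominance Efficiency Tests under Diversification, Working Paper W-283, Helsinki School of Economics and Business Administration

Kuosmanen, T. (2004): Efficient Diversification According to Stochastic Dominance Criteria, *Management Science* 50, 1390-1406

Lakshmanan, R., A. Pichler, and M. Kopa (2025): Higher-Order Stochastic Dominance Constraints in Optimization, arXiv:2501.14565

Lizyayev, A. (2009): Stochastic Dominance: Convexity and Some Efficiency Tests, Tinbergen Institute Discussion Paper 2009-112/2

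Post, T. (2003): Empirical Tests for Stochastic Dominance Efficiency, *Journal of Finance* 58, 1905-1931

Post, T., Y. Fang, and M. Kopa (2015): Linear Tests for Decreasing Absolute Risk Aversion Stochastic Dominance, *Management Science* 61, 1615-1629

Post, T., and M. Kopa (2017): Portfolio Choice Based on Third-Degree Stochastic Dominance, *Management Science* 63, 3381-3392

Pratt, J.W. (1964): Risk Aversion in the Small and in the Large, *Econometrica* 32, 122-136

Rockafellar, R.T. (1970): *Convex Analysis*, Princeton University Press, Princeton

Vickson, R.G. (1975): Stochastic Dominance Tests for Decreasing Absolute Risk Aversion. I. Discrete Random Variables, *Management Science* 21, 1438-1446

Vickson, R.G. (1977): Stochastic Dominance Tests for Decreasing Absolute Risk-Aversion II: General Random Variables, *Management Science* 23, 478-489
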